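\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\tT}{\widetilde{\mathbb{T}}}
\newcommand{\hT}{\widehat{\mathbb{T}}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of the OAS-UCRL Regret Bound\\ for POMDPs with Known Observation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Russo, Metelli and Restelli (2024) gave a regret bound of order $\sqrt{T\log T}$ for their OAS-UCRL algorithm, which learns an average-reward POMDP with known observation model and unknown transition model. We give a short proof of their theorem, for the same algorithm and under the same assumptions. Each episode is analysed as if the optimistic model were true, in which case its regret is at most a martingale plus a bounded term. One Cauchy--Schwarz inequality then carries the tail bound over to the true model. The estimator is handled by a second martingale. The proof never compares the agent's belief with the true belief, and it uses no stationary distributions, mixing rates or filter stability. The resulting bound has an absolute leading constant and depends more mildly on the problem parameters than the original.
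\end{abstract}

\section{Introduction}

An agent in a Partially Observable Markov Decision Process (POMDP) does not see the state, so it acts on a belief computed from its model of the environment. If that model is still being learned, two difficulties arise. The beliefs are wrong, and their errors are fed back through Bayes' rule at every step. Moreover, the data for the next estimate come from actions that depend on the whole history.

Russo et al.~\cite{rmr24} study this problem when the observation model is known and the transition model is not. Their main theorem states that, with probability at least $1-\frac52\delta$, the regret of their OAS-UCRL algorithm after $T$ steps satisfies
\begin{equation}\label{eq:original}
\mathcal R_T\le C_1\frac{S(2+D)}{\alpha^2(\epsilon\iota)^{3/2}}\sqrt{T\log(T/\delta)}+C_2 .
\end{equation}
Here $S$ is the number of states and $D$ bounds the span of the bias function. The parameters $\epsilon$, $\iota$ and $\alpha$ are lower bounds on the transition probabilities, the action probabilities and the singular values of the observation matrices. Their proof meets the first difficulty with a perturbation theorem for nonlinear filters, and the second with concentration inequalities for Markov chains.

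Neither tool is needed. In an episode of length $N$, the optimistic model is within about $N^{-1/2}$ of the truth. Imagine a second world in which the optimistic model \emph{is} the truth. There the agent's belief is exact and its policy is optimal, so a large regret is very unlikely. Now consider the likelihood ratio between the two worlds, with the hidden states included in the trajectory. Everything the agent does cancels from this ratio, and each transition multiplies its second moment by only $1+\widetilde{\mathcal O}(1/N)$. Hence a large regret is unlikely in the real world too.

\paragraph{Contributions.}
\begin{itemize}
\item We bound the error of the OAS estimator by a direct martingale argument, valid for history-dependent policies and any initial distribution (Lemma~\ref{lem:est}).
\item We bound the regret of a whole episode by one change of measure (Lemma~\ref{lem:episode}). This is the main simplification.
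\item We deduce \eqref{eq:original} with $C_1=243$, with $C_2$ equal to the length of the first episode, and with $\sqrt S/\iota$ in place of $S/\iota^{3/2}$ (Theorem~\ref{thm:main}).
\end{itemize}
We also prove the bound on the bias span, which \cite{rmr24} quotes. The only results taken from elsewhere are two martingale inequalities and a fixed point theorem, all stated in Appendix~\ref{app:tools}.

\section{Related Works}

\paragraph{Regret in Average-Reward POMDPs.}
Azizzadenesheli et al.~\cite{aziz16} combine spectral estimation with the optimism of UCRL~\cite{jaksch10} and compete with memoryless policies. For belief-based policies, Zhou et al.~\cite{zhou21} and Xiong et al.~\cite{xiong22} run the UCRL regret decomposition on the belief MDP. They control the belief error with a theorem of De Castro et al.~\cite{decastro17}.

\paragraph{Settings with Known Observation Model.}
Jafarnia-Jahromi et al.~\cite{jahromi22} analyse posterior sampling in this setting. The OAS estimator, the OAS-UCRL algorithm and the theorem proved here are due to Russo et al.~\cite{rmr24}, whose analysis follows \cite{zhou21}. The closest later work is \cite{rmr25a}, where a modified algorithm competes with deterministic belief-based policies. That proof again rests on mixing coefficients and a bound on the belief error. Unknown observation models are treated in \cite{rmr25b}. We do not reprove these two extensions.

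\paragraph{Origin of the Techniques.}
Transferring a small probability through the second moment of a likelihood ratio is the classical route to contiguity in statistics. In reinforcement learning, Liu et al.~\cite{liu22} compare trajectory laws in total variation for episodic POMDPs, and Tan and Xu~\cite{tan26} do so for discounted ones. Talebi and Maillard~\cite{talebi18} apply transportation inequalities to single transitions of an average-reward MDP. We have not seen a change of measure over a whole episode used to remove the belief error from an average-reward analysis.

Recovering transitions from pairs of observations by inverting a known emission matrix also appears for hidden Markov models~\cite{knw13}. The convexity argument for the span is not ours: it belongs to the line of Platzman~\cite{platzman80} and Hsu, Chuang and Arapostathis~\cite{hsu06}, and a general form is given in \cite[Lemma~2 and Theorem~3]{hsu26}. Appendix~\ref{app:comparison} compares our proof with the original step by step.

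\section{Preliminaries}

We write $\Delta(\mathcal X)$ for the simplex over a finite set $\mathcal X$, $e_i$ for a coordinate vector, and $\spn(v)=\sup v-\inf v$. Inequalities between a vector and a number hold entrywise.

\paragraph{Partially Observable MDP.}
The sets $\mathcal S$, $\mathcal A$, $\mathcal O$ of states, actions and observations have finite sizes $S$, $A$, $O$. The first state has an arbitrary distribution. At step $t$, the agent draws $a_t$ from a distribution determined by the observed history $\F_t=\sigma(a_j,o_j:j<t)$. Then $o_t\sim\OO_{a_t}(\cdot|s_t)$ and $s_{t+1}\sim\TT_{a_t}(\cdot|s_t)$ are drawn independently, and the agent earns $r(o_t)\in[0,1]$. The agent knows $r$ and the $O\times S$ matrices $\OO_a$, but not the $SA\times S$ matrix $\TT$. We call a transition model \emph{$\eta$-positive} if all its entries are at least $\eta>0$.

\paragraph{From POMDP to Belief MDP.}
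Let $\tT$ be any transition model and let $\mathcal B=\Delta(\mathcal S)$. For $b\in\mathcal B$, the predicted law of the observation and the updated belief are
\begin{equation}\label{eq:filter}
p(o|b,a)=\sum_s b(s)\OO_a(o|s),\qquad
H(b,a,o)=\sum_s\frac{b(s)\OO_a(o|s)}{p(o|b,a)}\,\tT_a(\cdot|s).
\end{equation}
Terms with $p(o|b,a)=0$ are omitted from all sums. An updated belief is an average of rows of $\tT$, so $H(b,a,o)\ge\eta$ whenever $\tT$ is $\eta$-positive.

\section{Problem Formulation}

The assumptions are those of \cite{rmr24}.

\begin{assumption}[Minimum transition probability]\label{ass:eps}
The true model $\TT$ is $\epsilon$-positive.
\end{assumption}

\begin{assumption}[Weakly revealing observations]\label{ass:alpha}
For every $a$, the $S$-th singular value of $\OO_a$ is at least $\alpha>0$.
\end{assumption}

\begin{assumption}[Policy set]\label{ass:iota}
The agent's policies belong to the set $\mathcal P$ of maps $\pi:\mathcal B\to\Delta(\mathcal A)$ with $\pi(a|b)\ge\iota>0$ for all $a$ and $b$.
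\end{assumption}

These force $S\epsilon\le1$, $A\iota\le1$ and $\alpha\le\|\OO_ae_s\|_2\le1$.

\paragraph{Learning Objective.}
The Bellman equation of a model $\tT$ over $\mathcal P$ is
\begin{equation}\label{eq:bellman}
\rho+v=\LL v,\qquad
(\LL v)(b):=\max_{q\in\Delta(\mathcal A),\;q\ge\iota}\ \sum_{a,o}q(a)\,p(o|b,a)\big[r(o)+v(H(b,a,o))\big].
\end{equation}
A policy is \emph{greedy} if it attains the maximum at every $b$. If the bias $v$ is bounded, summing \eqref{eq:bellman} along a trajectory shows that $\rho$ is the optimal average reward of $\tT$ over $\mathcal P$, and that greedy policies attain it. The next result is proved in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop:span}
If $\tT$ is $\eta$-positive, then \eqref{eq:bellman} has a solution with $v$ bounded and convex. Every such solution satisfies $\spn(v)\le1/\eta$.
\end{proposition}

With $\rho^*$ the optimal average reward of $\TT$ over $\mathcal P$, the regret is
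\[
\mathcal R_T=T\rho^*-\sum_{t=1}^Tr(o_t).
\]

\paragraph{Planning Oracle.}
As in \cite{rmr24}, an oracle solves \eqref{eq:bellman}, and $D$ bounds the span of the bias that it returns on $\epsilon/2$-positive models. Any such bound $D\ge2/\epsilon$ may be used below. The value used in \cite{rmr24} is an explicit number, at least $16/\epsilon^3$, which was derived in \cite{zhou21} for a limit of normalized discounted value functions. Such a limit is convex. Proposition~\ref{prop:span} therefore justifies that value and shows that $D=2/\epsilon$ already suffices.

\section{OAS Estimation Procedure}

Take a window of $n$ consecutive steps and cut it into $m=\lfloor n/2\rfloor$ disjoint pairs $(t,t+1)$, $t\in J$. The OAS procedure counts the tuples $(a_t,a_{t+1},o_t,o_{t+1})$. It multiplies the counts of each action pair $(a,a')$ by the pseudoinverse $(\OO_a\otimes\OO_{a'})^\dagger=\OO_a^\dagger\otimes\OO_{a'}^\dagger$, and then sums over $a'$. Up to a scalar factor, the result is
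\begin{equation}\label{eq:Y}
Y=\sum_{t\in J}X_t,\qquad X_t=e_{a_t}\otimes x_t\otimes x_{t+1},\qquad x_t=\OO_{a_t}^\dagger e_{o_t}\in\mathbb R^S .
\end{equation}
The estimate $\hT_a(\cdot|s)$ is the row $Y(a,s,\cdot)$ divided by its sum. In \cite{rmr24}, the analysis first sets negative entries of $Y$ to zero and the pseudocode does not. Our guarantee covers both versions.

\begin{lemma}\label{lem:est}
Let Assumptions~\ref{ass:eps} and~\ref{ass:alpha} hold, and suppose that every action has probability at least $\iota$ after every history. Fix a window of $n$ steps and $\delta\in(0,1)$, and put
\[
\beta(n,\delta):=\frac{5\sqrt S}{\alpha^2\epsilon\iota}\sqrt{\frac{\log(2/\delta)}{n}} .
\]
If $\beta(n,\delta)\le1/8$, then $\|\hT-\TT\|_F\le\beta(n,\delta)$ with probability at least $1-\delta$.
\end{lemma}

The proof is in Appendix~\ref{app:est}. It rests on the fact that $x_t$ is an unbiased estimate of $e_{s_t}$ whichever action is played. The dependence of $a_{t+1}$ on the past is therefore harmless.

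\section{OAS-UCRL Algorithm}

Episode $k=0,1,2,\dots$ has length $N_k=T_02^k$, and episode $0$ plays uniformly random actions. For $k\ge1$, put $\delta_k=\delta/k^3$. Episode $k$ then proceeds as follows.
\begin{enumerate}
\item Compute $\hT_k$ from the data of episode $k-1$. Let $\mathcal C_k$ be the set of transition models within Frobenius distance $\beta_k$ of $\hT_k$.
\item Obtain from the oracle a model $\tT_k\in\mathcal C_k$ with the largest optimal average reward, a solution $(\rho_k,v_k)$ of its Bellman equation, and a greedy policy $\pi_k\in\mathcal P$.
\item Recompute the belief by applying \eqref{eq:filter} with $\tT_k$ to the history, starting from the uniform belief. Play $\pi_k$ for $N_k$ steps, updating the belief with $\tT_k$.
\end{enumerate}
We rely on the oracle only when $\mathcal C_k$ contains $\TT$ and consists of $\epsilon/2$-positive models. An operation that is undefined, such as a division by zero, may be settled by any convention that respects Assumption~\ref{ass:iota}.

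The key lemma bounds the cost of filtering and planning with a slightly wrong model.

\begin{lemma}\label{lem:episode}
Let $\tT$ be $\eta$-positive, let $(\rho,v)$ solve its Bellman equation with $\spn(v)\le D$, and let $\pi$ be greedy. Play $\pi$ for $n$ steps in the true POMDP, from any state distribution $\nu$, updating the belief with $\tT$ from any $b_1\ge\eta$. Then, with probability at least $1-\delta$,
\[
n\rho-\sum_{t=1}^nr(o_t)\le D+(1+D)\sqrt{\frac n2\left(\frac{n\|\TT-\tT\|_F^2}{\eta}+\log\frac1{\eta\delta^2}\right)} .
\]
\end{lemma}

Summing over the episodes gives the regret bound.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:eps}--\ref{ass:iota} hold and let $\delta\in(0,1)$. Run OAS-UCRL for $T$ steps with $\beta_k=\beta(N_{k-1},\delta_k)$. Then, with probability at least $1-\frac52\delta$,
\begin{equation}\label{eq:main}
\mathcal R_T\le243\,\frac{\sqrt S\,(1+D)}{\alpha^2\epsilon^{3/2}\iota}\sqrt{T\log(T/\delta)}+T_0 .
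\end{equation}
More generally, let $\beta_k\ge\beta(N_{k-1},\delta_k)$ be any radius determined before episode $k$, and let $K$ be the index of the episode containing step $T$. Then, with the same probability,
\begin{equation}\label{eq:general}
\mathcal R_T\le28\,(1+D)\,G\sqrt{T/\epsilon}+T_0,\qquad G:=\max_{1\le k\le K}\beta_k\sqrt{N_{k-1}},
\end{equation}
where $G=0$ if $K=0$.
\end{theorem}

The lemma and the theorem are proved in Appendices~\ref{app:episode} and~\ref{app:main}. Since $\sqrt S\le S$ and $\iota\le1$, the bound \eqref{eq:main} implies \eqref{eq:original} with $C_1=243$ and $C_2=T_0$.

\begin{remark}[Choice of the radius]
The pseudocode of \cite{rmr24} leaves the radius open, and its analysis uses a wider one than ours. Appendix~\ref{app:comparison} checks that \eqref{eq:general} applies to that radius and implies the explicit bound from which $C_1$ and $C_2$ are read off in \cite{rmr24}.
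\end{remark}

\begin{remark}[Dependence on the parameters]
With $D=2/\epsilon$, the coefficient of $\sqrt{T\log(T/\delta)}$ in \eqref{eq:main} has order $\sqrt S/(\alpha^2\epsilon^{5/2}\iota)$. In \cite{rmr24}, both $C_1$ and $D$ contain a factor $\epsilon^{-3}$, so the coefficient there has order at least $S/(\alpha^2\epsilon^{15/2}\iota^{3/2})$.
\end{remark}

\section{Conclusions and Future Works}

The regret bound of OAS-UCRL follows from one martingale for the estimator, one martingale for the rewards under the optimistic model, and a change of measure. Lemma~\ref{lem:episode} uses neither Assumption~\ref{ass:alpha} nor $\iota>0$, so it may also shorten the analyses in \cite{rmr25a,rmr25b}. This would require handling episodes of random length, radii that depend on the action and, for \cite{rmr25b}, errors in the observation model. We have not carried this out.

\appendix

\section{Comparison with Related Works}\label{app:comparison}

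This appendix is not used in the proofs. Table~\ref{tab:comparison} shows what replaces each ingredient of the original analysis.

\begin{table}[h]
\centering\small
\begin{tabular}{p{3.2cm}p{6.7cm}p{4.8cm}}
\toprule
Step & Russo et al.~\cite{rmr24} & This paper\\
\midrule
Centering the estimator & Stationary law of consecutive action-state pairs & Conditional expectations\\[3pt]
Concentration & Markov chain inequalities, Dobrushin coefficient, correction for a nonstationary start & One martingale\\[3pt]
Bias span & Quoted from \cite{zhou21} & Proved by convexity\\[3pt]
Belief error & Adapted from \cite{decastro17,zhou21} & Not needed\\[3pt]
Belief kernel error & Lipschitz estimate for the bias, combined with the belief error & Not needed\\[3pt]
Regret & Four martingales and two sums of model errors & One martingale and Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:comparison}
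\end{table}

The original concentration step treats $(s_t,a_t)$ as a time-inhomogeneous Markov chain. Under a belief-based policy this process is in general not Markov, and our argument does not require it to be.

\paragraph{The Original Radius.}
The analysis in \cite{rmr24} uses
\[
\beta_k=\frac2{\alpha^2(\epsilon\iota)^{3/2}}\sqrt{\frac{2c_k+5\log(c_k/\delta_k)}{N_{k-1}}},
\]
where $c_k\ge1$ is the largest ratio between an initial and a stationary action-state probability. We may assume $\delta\le2/5$, since the theorem is otherwise vacuous. We may also assume $S,A\ge2$, since otherwise there is only one model or only one action and the radius plays no role.

Then $1/(\epsilon\iota)\ge2S$ and $8(2+5\log(1/\delta_k))\ge25\log(2/\delta_k)$. Hence $\beta_k\ge\beta(N_{k-1},\delta_k)$. With $c=\max_{k\le K}c_k$, the bound \eqref{eq:general} gives
\[
\mathcal R_T\le T_0+\frac{56}{\sqrt\epsilon}\cdot\frac{1+D}{\alpha^2(\epsilon\iota)^{3/2}}\sqrt{\big(2c+5\log(cK^3/\delta)\big)T}.
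\]
The explicit bound at the end of the proof in \cite{rmr24} has the same form, with further positive terms, with $2+D$ in place of $1+D$, and with $6L$ in place of $56/\sqrt\epsilon$. There $L=4S(1-\epsilon)^2/\epsilon^3+\sqrt S$. As $\epsilon\le1/2$, we have $6L\ge12/\epsilon^3\ge56/\sqrt\epsilon$, so that bound follows as well.

\section{Proof of Proposition~\ref{prop:span}}\label{app:prop}

\begin{proof}
The case $S=1$ is trivial, so assume $\eta<1$. Let $v$ be bounded and convex. Its homogeneous extension $u\mapsto\|u\|_1v(u/\|u\|_1)$, with value $0$ at $0$, is convex on the nonnegative orthant. By \eqref{eq:filter}, $p(o|b,a)\,v(H(b,a,o))$ is this extension evaluated at a linear function of $b$. Thus $\LL v$ is a maximum of convex functions, and so it is convex.

An updated belief $b'$ satisfies $b'\ge\eta$. For every $c\in\mathcal B$, we can therefore write $b'=\eta c+(1-\eta)c'$ with $c'\in\mathcal B$. Using convexity and taking the infimum over $c$, we get
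\[
\inf v\le v(b')\le\eta\inf v+(1-\eta)\sup v .
\]
Since rewards lie in $[0,1]$, it follows that
\begin{equation}\label{eq:span}
\spn(\LL v)\le1+(1-\eta)\spn(v).
\end{equation}
A solution of \eqref{eq:bellman} has $\spn(\LL v)=\spn(v)$, which gives $\spn(v)\le1/\eta$.

For existence, fix $b_0\in\mathcal B$ and let $\mathcal K$ be the set of convex functions $v$ with $v(b_0)=0$ and $\spn(v)\le1/\eta$. In the topology of pointwise convergence, $\mathcal K$ is a nonempty closed convex subset of the compact set $[-1/\eta,1/\eta]^{\mathcal B}$. By \eqref{eq:span}, the map $v\mapsto\LL v-(\LL v)(b_0)$ sends $\mathcal K$ into itself. It is continuous, because each of its coordinates is a continuous function of finitely many values of $v$. Lemma~\ref{lem:fixed} gives a fixed point, which solves \eqref{eq:bellman} with $\rho=(\LL v)(b_0)$.
\end{proof}

\section{Proofs of the Main Lemmas and Theorem}

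\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}

\begin{proof}
Write $\beta=\beta(n,\delta)$. Assumption~\ref{ass:alpha} gives $\|\OO_a^\dagger\|_2\le1/\alpha$ and $\OO_a^\dagger\OO_a=I$. Hence $\|X_t\|_2\le\alpha^{-2}$. Also, given everything drawn before $o_t$, including $s_t$ and $a_t$, the vector $x_t$ has mean $\OO_{a_t}^\dagger\OO_{a_t}e_{s_t}=e_{s_t}$.

In $X_t=e_{a_t}\otimes x_t\otimes x_{t+1}$, average first over $(a_{t+1},o_{t+1})$, then over $s_{t+1}$, and then over $o_t$. The last factor becomes $e_{s_{t+1}}$ and then $\TT_{a_t}(\cdot|s_t)$, and the middle factor becomes $e_{s_t}$. Therefore
\[
\E[X_t(a,s,\cdot)\mid\F_t]=\Pr(a_t=a,\,s_t=s\mid\F_t)\;\TT_a(\cdot|s).
\]
For $t\ge2$ the probability on the right is at least $\epsilon\iota$, because $\Pr(s_t=s\mid\F_t,s_{t-1})\ge\epsilon$ and $\Pr(a_t=a\mid\F_t,s_t)\ge\iota$. Let $w(a,s)$ be the sum of these probabilities over $t\in J$. The hypothesis $\beta\le1/8$ forces $n\ge30$, so
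\[
w(a,s)\ge(m-1)\epsilon\iota\ge\tfrac9{20}\,n\epsilon\iota=:w_0 .
\]
Each $X_t$ is $\F_{t+2}$-measurable. The array $Z$ with rows $Y(a,s,\cdot)-w(a,s)\TT_a(\cdot|s)$ is thus a sum of $m\le n/2$ martingale differences, each of Euclidean norm at most $2/\alpha^2$. By Lemma~\ref{lem:pinelis}, with probability at least $1-\delta$,
\begin{equation}\label{eq:Z}
\sqrt S\,\|Z\|_2\le\frac{2\sqrt S}{\alpha^2}\sqrt{n\log(2/\delta)}=\tfrac89\beta w_0\le\tfrac19w_0 .
\end{equation}

It remains to normalize the rows. Fix $(a,s)$ and put $u=\TT_a(\cdot|s)$. Let $y$ be the corresponding row of $Y$, clipped or not, and put $z=y-w(a,s)u$. Clipping cannot increase the distance to a nonnegative vector, so $\|z\|_2\le\|Z(a,s,\cdot)\|_2$. By \eqref{eq:Z},
\[
\one^\top y\ge w_0-\sqrt S\,\|z\|_2\ge\tfrac89w_0,
\qquad\text{and}\qquad
\hT_a(\cdot|s)-u=\frac{z-(\one^\top z)u}{\one^\top y}.
\]
The numerator has norm at most $\sqrt S\|z\|_2$. Indeed, by convexity in $u$ it suffices to check $u=e_i$, where its squared norm is $\sum_{j\ne i}z_j^2+(\sum_{j\ne i}z_j)^2\le S\|z\|_2^2$. Summing squares over the rows and using \eqref{eq:Z} again, we obtain $\|\hT-\TT\|_F\le\sqrt S\|Z\|_2/(\frac89w_0)\le\beta$.
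\end{proof}

\subsection{Proof of Lemma~\ref{lem:episode}}\label{app:episode}

\begin{proof}
The true law $P$ gives the path $(s_t,a_t,o_t)_{t\le n}$ the probability
\[
\nu(s_1)\prod_{t<n}\TT_{a_t}(s_{t+1}|s_t)\prod_{t\le n}\pi(a_t|b_t)\,\OO_{a_t}(o_t|s_t).
\]
Here $b_{t+1}=H(b_t,a_t,o_t)$ is the agent's belief. It is defined on every path whose observation factors are positive, since $b_t\ge\eta$ throughout. Let $\widetilde P$ be the law obtained by replacing $\nu$ with $b_1$ and $\TT$ with $\tT$ in this product, and let $\widetilde\E$ be its expectation. The belief $b_t$ is the same function of the path under both laws. For $x\ge0$, consider the event
\[
E=\Big\{n\rho-\sum_{t\le n}r(o_t)>D+x\Big\}.
\]

\emph{The event is unlikely under $\widetilde P$.}
Under $\widetilde P$, Bayes' rule makes $b_t$ the exact law of $s_t$ given $\F_t$. So $(a_t,o_t)$ has conditional law $\pi(a|b_t)p(o|b_t,a)$. Since $\pi$ is greedy, \eqref{eq:bellman} says that
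\[
\xi_t=\rho+v(b_t)-r(o_t)-v(b_{t+1})
\]
has mean zero given $\F_t$. It is $\F_{t+1}$-measurable and lies in an $\F_t$-measurable interval of length $1+D$. By telescoping, $n\rho-\sum_tr(o_t)\le D+\sum_t\xi_t$. Lemma~\ref{lem:azuma} now gives
\[
\widetilde P(E)\le\exp\Big(-\frac{2x^2}{n(1+D)^2}\Big).
\]

\emph{The two laws are close.}
All entries of $b_1$ and $\tT$ are positive, so $P$ has a density $\Lambda$ with respect to $\widetilde P$. The policy and observation factors cancel, leaving
\[
\Lambda=\frac{\nu(s_1)}{b_1(s_1)}\prod_{t<n}\frac{\TT_{a_t}(s_{t+1}|s_t)}{\tT_{a_t}(s_{t+1}|s_t)} .
\]
For probability vectors $u$ and $\tilde u\ge\eta$,
\[
\sum_s\frac{u(s)^2}{\tilde u(s)}=1+\sum_s\frac{(u(s)-\tilde u(s))^2}{\tilde u(s)}\le\exp\big(\|u-\tilde u\|_2^2/\eta\big).
\]
Thus, given the path up to step $t$, the square of the $t$-th transition factor has $\widetilde P$-mean at most $\exp(\|\TT-\tT\|_F^2/\eta)$. The square of the initial factor has mean $\sum_s\nu(s)^2/b_1(s)\le1/\eta$. Taking conditional expectations from the last step backwards, we get
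\[
\widetilde\E[\Lambda^2]\le\eta^{-1}\exp\big(n\|\TT-\tT\|_F^2/\eta\big).
\]

\emph{Conclusion.}
By the Cauchy--Schwarz inequality,
\[
P(E)^2=\big(\widetilde\E[\Lambda\one_E]\big)^2\le\widetilde\E[\Lambda^2]\,\widetilde P(E)
\le\frac1\eta\exp\Big(\frac{n\|\TT-\tT\|_F^2}\eta-\frac{2x^2}{n(1+D)^2}\Big).
\]
The right-hand side equals $\delta^2$ when $D+x$ is the bound in the statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $R_k$ be the sum of $\rho^*-r(o_t)$ over the steps $t\le T$ of episode $k$. We always have $R_k\le N_k$. In particular $R_0\le T_0$, which settles the case $K=0$. We claim that for each $1\le k\le K$, with probability at least $1-2\delta_k$,
\begin{equation}\label{eq:claim}
R_k\le4(1+D)\,N_k\beta_k/\sqrt\epsilon .
\end{equation}

When $\beta_k>\epsilon/8$, the claim is immediate: $R_k\le N_k\le8N_k\beta_k/\epsilon\le4DN_k\beta_k$.

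By Lemma~\ref{lem:est}, the event that $\beta_k\le\epsilon/8$ and $\TT\notin\mathcal C_k$ has probability at most $\delta_k$.

In the remaining case, $\beta_k\le\epsilon/8$ and $\TT\in\mathcal C_k$. Condition on a history before episode $k$ with these two properties. Every model in $\mathcal C_k$ is within $2\beta_k$ of $\TT$, and hence is $\epsilon/2$-positive. So $\spn(v_k)\le D$, and the recomputed belief is at least $\epsilon/2$. Optimism gives $\rho_k\ge\rho^*$. Apply Lemma~\ref{lem:episode} with $\eta=\epsilon/2$ and with $\nu$ the conditional law of the current state. With probability at least $1-\delta_k$,
\[
R_k\le D+(1+D)\sqrt{\frac{N_k}2\Big(\frac{8N_k\beta_k^2}\epsilon+\log\frac2{\epsilon\delta_k^2}\Big)} .
\]
Since $N_k=2N_{k-1}$, we have $N_k\beta_k^2\ge50\log(2/\delta_k)$. This implies
\[
N_k\beta_k\ge1
\qquad\text{and}\qquad
\log\frac2{\epsilon\delta_k^2}\le\frac1\epsilon+2\log\frac2{\delta_k}\le\frac{N_k\beta_k^2}\epsilon .
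\]
The square root is therefore at most $3N_k\beta_k/\sqrt\epsilon$, and $D\le DN_k\beta_k/\sqrt\epsilon$. This proves \eqref{eq:claim}.

As $\sum_k2\delta/k^3\le\frac52\delta$, all the bounds \eqref{eq:claim} hold together with probability at least $1-\frac52\delta$. The episode lengths double and $N_{K-1}\le T$, so
\[
\sum_{k=1}^KN_k\beta_k\le2G\sum_{k=1}^K\sqrt{N_{k-1}}\le\frac{2G\sqrt T}{1-2^{-1/2}}\le7G\sqrt T .
\]
This gives \eqref{eq:general}.

Finally, if $\beta_k=\beta(N_{k-1},\delta_k)$, then $G=5\sqrt{S\log(2K^3/\delta)}/(\alpha^2\epsilon\iota)$. From $T\ge2^K\ge2K$ we get $\log(2K^3/\delta)\le3\log(T/\delta)$. Since $28\cdot5\sqrt3<243$, the bound \eqref{eq:main} follows.
\end{proof}

\section{Useful Results}\label{app:tools}

\begin{lemma}[Azuma--Hoeffding; {\cite[Lemma A.7]{cbl06}}]\label{lem:azuma}
Let $\xi_1,\dots,\xi_n$ be real martingale differences, each lying in an interval of length $c$ determined by the past. Then $\Pr(\sum_t\xi_t>x)\le\exp(-2x^2/(nc^2))$ for all $x\ge0$.
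\end{lemma}

\begin{lemma}[Azuma's inequality for vectors; {\cite[Theorem 3.5]{pinelis94}}]\label{lem:pinelis}
Let $\zeta_1,\dots,\zeta_m$ be martingale differences in a Euclidean space, with $\|\zeta_j\|_2\le c$ for all $j$. Then $\Pr(\|\sum_j\zeta_j\|_2\ge x)\le2\exp(-x^2/(2mc^2))$ for all $x\ge0$.
\end{lemma}

\begin{lemma}[Schauder--Tychonoff; \cite{tychonoff35}]\label{lem:fixed}
A continuous map from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point.
\end{lemma}

\end{document}
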